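# Kronecker product splitting with free factors for solving time-dependent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker product splitting methods solve a system with matrix $A\otimes M+\tau B\otimes K$ by repeatedly applying one Kronecker product to the residual. Usually only a few scalar parameters are tuned or learned. We determine the number of steps needed when both factors are free at every step, singular factors included. Every nonsingular system with factors of orders $m$ and $n$ can be solved exactly in $O(\log\min(m,n))$ steps, and this order is optimal. For parabolic systems (accretive time matrix, Hermitian space matrix with spectrum in $[1,\kappa]$), the worst-case number of steps for tolerance $\varepsilon$ has the exact order
$$\frac{\log\kappa}{\log G}+\log\log\kappa+\log\log\frac1\varepsilon ,$$
where $G$, at least an absolute constant, is the permitted transient growth of the error. Optimal ADI needs order $\log\kappa\,\log(1/\varepsilon)$ steps. If both matrices are Hermitian with spectra in $[1,\kappa]$ and the factors must be functions of them, the optimal asymptotic rate has the exact order $\log\log\log\kappa/\sqrt{\log\log\kappa}$, and ADI is optimal up to a constant among steps of bounded norm. All results count steps in exact arithmetic, not arithmetic operations.

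**AMS subject classifications:** 65F08, 65F10, 65F45, 65M22

**Key words:** Time-dependent linear systems, Kronecker product splitting, ADI, Finite termination, Iteration complexity.

## 1. Introduction

Consider a time-dependent linear system (TDLS) $M\dot U=-KU+F$. A Runge–Kutta or boundary value method, with all time levels kept as unknowns, turns it into
$$Q\mathbf u=\mathbf b,\qquad Q=A\otimes M+\tau B\otimes K, \tag{1.1}$$
where $A,B$ have order $m$ and $M,K$ have order $n$. Generalized Sylvester equations have the same form; see the survey [15].

Several splitting methods for (1.1) can be written as
$$\mathbf u^{(j)}=\mathbf u^{(j-1)}+(X_j\otimes Y_j)\big(\mathbf b-Q\mathbf u^{(j-1)}\big). \tag{1.2}$$
The matrix splitting Kronecker product (MSKP) method of Jiang, Zhang and Zhou [9] takes
$$X_j\otimes Y_j=\tfrac12(\alpha+\beta)(2-\omega)\,(A+\alpha B)^{-1}\otimes(\tau K+\beta M)^{-1}.$$
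It contains Chen's methods [6, 7], and it belongs to the family of alternating direction implicit (ADI) schemes [13, 8]. In [9] the three parameters are predicted by Gaussian process regression. That paper closes by asking for convergence rates and by proposing to train the iteration scheme itself.

The gain from parameters alone is limited, even if they change at every step. After $k$ steps the approximate inverse is a sum of $k$ Kronecker products (Lemma 2.2). Moussa [11, Theorem 1] proved that the best relative error of a real rank-$k$ approximation to $1/(\lambda+\mu)$ on $[1,\kappa]^2$ is the Zolotarev number. Hence order $\log\kappa\,\log(1/\varepsilon)$ steps are needed, and ADI with the classical shifts attains this [1, 21]. General factors have been optimized for a fixed preconditioner [19, 20]. We know of no earlier determination of what a sequence of general factors can achieve.

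This paper answers that question, and so finds the limit of any training procedure for (1.2). The factors may depend on $Q$ and may be singular, but they do not depend on $\mathbf b$. There are three results.

1. Every nonsingular system (1.1) is solved exactly in at most $14\lceil\log_2\min(m,n)\rceil+38$ steps. For generic matrices a logarithmic number is necessary, while ADI needs $\min(m,n)$ (Theorem 3.2).
2. For parabolic systems, the worst-case step count is determined up to absolute constants in the condition number, the tolerance and the transient growth (Theorem 4.2).
3. These schemes couple different eigenvectors. For Hermitian matrices we find the optimal asymptotic rate of schemes whose factors are functions of the coefficient matrices. It is far better than that of ADI, but it still depends on $\kappa$ (Theorem 5.1).

The table gives the resulting orders of the step count for Hermitian pairs with spectra in $[1,\kappa]$, for large $\kappa$ and $\varepsilon\le1/16$. In the first two rows the scheme is chosen from $\kappa$ and $\varepsilon$. Bounded growth means growth at most a sufficiently large absolute constant.

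| Factors | Bounded growth | Unrestricted growth |
|---|---|---|
| ADI or MSKP | $\log\kappa\,\log\frac1\varepsilon$ | $\log\kappa\,\log\frac1\varepsilon$ |
| Functions of the matrices | $\log\kappa\,\log\frac1\varepsilon$ | $\frac{\sqrt{\log\log\kappa}}{\log\log\log\kappa}\log\frac1\varepsilon$, if $\log\frac1\varepsilon\ge(\log\log\kappa)^3$ |
| Free | $\log\kappa+\log\log\frac1\varepsilon$ | $\log\log\kappa+\log\log\frac1\varepsilon$ |

Doubling is well known outside the class (1.2). It underlies cyclic reduction [4], the squared Smith and sign function iterations [16, 14], algebraic Sylvester solvers [10], and the composition rule for Zolotarev functions [21, 12]. Those solvers transform the equation or use auxiliary vectors. We borrow their identities, and show that (1.2) can carry them out by using part of its own error as workspace. This is in the spirit of register programs and catalytic computation [2, 3]. Section 5 uses a sublevel set argument of Carbery, Christ and Wright [5], and Hilbert's inequality in the way it enters the discrepancy of the greater-than matrix [17]. We do not claim fewer arithmetic operations than existing solvers.

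Section 2 fixes the setting. Sections 3, 4 and 5 prove the three results in turn. Section 6 applies them to model problems, and Section 7 lists open questions.

## 2. Kronecker product iterations

A *step* is one update (1.2). Its error matrix is $T_j=I-(X_j\otimes Y_j)Q$. Singular factors can be perturbed to nonsingular ones with an arbitrarily small change in all products of the $T_j$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 2.1. Normal form of TDLSs

Multiplying (1.1) on the left by a nonsingular Kronecker product does not change the set of possible error matrices.

**Lemma 2.1.** *If $Q$ is nonsingular, such a multiplication brings it to the form*
$$Q=D\otimes I+I\otimes H. \tag{2.1}$$

*Proof.* For every $\beta$ we have $Q=(A-\beta B)\otimes M+B\otimes(\tau K+\beta M)$. It suffices to find a real $\beta$ for which $A-\beta B$ and $\tau K+\beta M$ are nonsingular. Suppose that $aA+bB$ is singular for all $a,b$. Choose $(a,b)\ne0$ and $z\neq0$ with $a\tau Kz=bMz$. Then $Mz=az'$ and $\tau Kz=bz'$ for some $z'$. A null vector $y$ of $aA+bB$ gives $Q(y\otimes z)=0$, a contradiction. The same argument applies to the other pencil. So only finitely many $\beta$ are excluded. ∎

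From now on $Q$ has the form (2.1). When $B$ and $M$ are nonsingular, we take $D=(\tau B)^{-1}A$ and $H=M^{-1}K$.

### 2.2. Kronecker rank of the approximate inverse

**Lemma 2.2.** *We have $T_k\cdots T_1=I-R_kQ$, where $R_k$ is a sum of at most $3^k$ Kronecker products. If each $X_j$ is a resolvent of $D$ and each $Y_j$ is a function of $H$, as in MSKP, then $k$ products suffice.*

*Proof.* We have $R_0=0$ and $R_k=R_{k-1}+(X_k\otimes Y_k)(I-QR_{k-1})$. So the number of terms satisfies $r_k\le3r_{k-1}+1$, which gives $r_k\le(3^k-1)/2$.

Now let $X_j=(D+\alpha_j)^{-1}$. Then $R_k$ is given by the function
$$\frac{1}{\lambda+\mu}\Big[1-\prod_{j}\Big(1-\frac{(\lambda+\mu)y_j(\mu)}{\lambda+\alpha_j}\Big)\Big].$$
This is a polynomial of degree less than $k$ in $\lambda$, divided by $\prod_j(\lambda+\alpha_j)$. ∎

If $R$ is a sum of $r$ Kronecker products, then for any vectors $\phi_i,\psi_j$,
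$$\operatorname{rank}\big[\langle R(\phi_i\otimes\psi_j),\phi_i\otimes\psi_j\rangle\big]_{i,j}\le r. \tag{2.2}$$

## 3. Solving general TDLSs

In this section $Q$ is only assumed nonsingular. We follow the residual, to which a step adds a vector $Q(X\otimes Y)\mathbf r$.

### 3.1. Reduction of the residual

Put $-H$ in rational canonical form. Let its invariant factors be $\chi_1,\dots,\chi_N$, with $\chi_{i+1}\mid\chi_i$ and $n_i=\deg\chi_i\ge1$. The residual is then a tuple of polynomials $r_i(z)$, of degrees less than $n_i$, whose coefficients are vectors of length $m$. On block $i$, $Q$ is multiplication by $D-z$ modulo $\chi_i(z)$. Each $\chi_i(D)$ is nonsingular because $Q$ is.

In a step, $Y$ forms scalar linear combinations of coefficients from any blocks, and the same $X$ is applied to all of them. For a polynomial $f=\sum f_lz^l$, write $f(D)=\sum D^lf_l$. We call $r_i(D)$ the *value* of block $i$.

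Each block has a unique representation
$$r_i(z)=(D-z)\,a_i(z^2)+b_i(z^2),\qquad \deg a_i<\lfloor n_i/2\rfloor,\quad \deg b_i<\lceil n_i/2\rceil .$$
Its value is $b_i(D^2)$. The key observation is that $a_i$ can serve as workspace:

- It can be read without using $D$, since the odd part of $r_i$ is $-z\,a_i(z^2)$.
- It can be written without changing $b_i$, since adding $Qf(z^2)$ with $\deg f<\lfloor n_i/2\rfloor$ adds $f$ to $a_i$.

Let $(\mathsf Sf)(y)=(f(y)-f(0))/y$ and $J=\lceil\log_2n\rceil$.

> **Algorithm 1.** Reduction, applied to all blocks at once.
> 1. Set $a_i\leftarrow0$.
> 2. Set $a_i\leftarrow\mathsf Sb_i$.
> 3. For $l=0,\dots,J-1$, set $a_i\leftarrow a_i+(D^2\mathsf S)^{2^l}a_i$.
> 4. Add $Q\big(z\,a_i(z^2)\big)$ to $r_i$.
> 5. Set $a_i\leftarrow0$.

**Lemma 3.1.** *Algorithm 1 consists of $J+4$ steps. It replaces each $r_i$ by the constant polynomial equal to its value.*

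*Proof.* Drop the index $i$. After line 1 we have $r=b(z^2)$, so $b$ can be read and line 2 is a step. The other updates are steps by the observation above. After line 3,
$$a=h:=\sum_{l\ge0}D^{2l}\mathsf S^{l+1}b,\qquad (y-D^2)h(y)=b(y)-b(D^2).$$
The polynomial $zh(z^2)$ has degree at most $n_i-2$, so line 4 involves no reduction modulo $\chi_i$. Since $(D-z)z=(D^2-z^2)-(D-z)D$, line 4 produces
$$r=(D-z)(1+z)h(z^2)+b(z^2)=(D-z)(I-D)h(z^2)+b(D^2).$$
Line 5 removes the first term. ∎

### 3.2. Finite termination

**Theorem 3.2.** *Let $Q$ in (1.1) be nonsingular. There are $k\le14\lceil\log_2\min(m,n)\rceil+38$ steps with $T_k\cdots T_1=0$. The factors are real if the data are real.*

*Conversely, suppose that $D$ and $H$ each have at least $p$ distinct eigenvalues. Then $T_k\cdots T_1=0$ requires $k\ge\log_3p$. For the ADI-type steps of Lemma 2.2 it requires $k\ge p$.*

*Proof.* By symmetry assume $n\le m$. By Lemma 3.1 it suffices to make every value zero and then reduce. For a vector $g$,
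$$Q(gz^{n_i-1})=(D-z)z^{n_i-1}g+\chi_i(z)g,$$
and this polynomial has value $\chi_i(D)g$. If $r_i$ is constant, we can therefore cancel its value by subtracting
$$Q(gz^{n_i-1}),\qquad g=\chi_i(D)^{-1}r_i. \tag{3.1}$$

First reduce. Apply (3.1) to block 1 in one step. Apply it to all other blocks of degree one in one more step; these blocks share the same $\chi_i$. Reduce again. So far we have used $2J+10$ steps.

There remain the indices $i\ge2$ with $n_i\ge2$. Their matrices $\chi_i(D)^{-1}$ may differ, so we group them. Define the level $t=\lfloor\log_2i\rfloor$, the helper block $i'=\lfloor i/2\rfloor$, and the polynomial
$$\theta_i=\chi_{2^t}/\chi_i=\sum_l\theta_{i,l}z^l .$$
Since $i'<2^t$ and $n_{i'}\ge2$, we have $\deg\theta_i<n_{i'}\le3\lfloor n_{i'}/2\rfloor$.

Divide the remaining indices into four classes by the parities of $i$ and $t$. Within a class the helpers are distinct, and none of them belongs to the class. Starting from constant residuals, treat one class as follows.

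- Three steps, with $X=I,D,D^2$, load
$$a_{i'}(y)=\sum_l(\theta_{i,3l}+\theta_{i,3l+1}D+\theta_{i,3l+2}D^2)\,r_i\,y^l .$$
- The $J$ steps $a_{i'}\leftarrow a_{i'}+(D^3\mathsf S)^{2^l}a_{i'}$, $0\le l<J$, make the constant coefficient of $a_{i'}$ equal to $\theta_i(D)r_i$.
- For each of the at most $J$ levels, one step with $X=\chi_{2^t}(D)^{-1}$ reads these coefficients and performs (3.1) for all members of the class on that level.
- Reduce.

This takes at most $3J+7$ steps. It cancels the values in the class and preserves all other values. The total is at most $2J+10+4(3J+7)=14J+38$. Every initial residual is sent to zero, so $T_k\cdots T_1=0$.

Conversely, $T_k\cdots T_1=0$ means $R_k=Q^{-1}$. In (2.2), take unit eigenvectors for $p$ distinct eigenvalues $\lambda_i$ of $D$ and $\mu_j$ of $H$. The matrix obtained is the nonsingular Cauchy matrix $[1/(\lambda_i+\mu_j)]$. Lemma 2.2 gives both lower bounds. ∎

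## 4. Solving parabolic TDLSs

Call (2.1) *parabolic* if $D+D^*$ is positive semidefinite and $H$ is Hermitian with spectrum in $[1,\kappa]$. Adjoints and norms may refer to any fixed inner products on the two factors.

For symmetric positive definite $M$ and $K$, use the mass inner product and rescale. The backward Euler matrix satisfies the condition on $D$ in the Euclidean inner product. The hypothesis of [9], that the eigenvalues of $B^{-1}A$ have positive real parts, implies it in a suitable inner product by Lyapunov's theorem.

Let $\operatorname{IT}(\kappa,\varepsilon,G)$ be the least $k$ such that every parabolic system, of any size, admits $k$ steps with
$$\|T_k\cdots T_1\|\le\varepsilon,\qquad \|T_j\cdots T_i\|\le G\quad(1\le i\le j\le k). \tag{4.1}$$
The second condition bounds the growth of the initial error and of any perturbation of a later iterate. We allow $G=\infty$. Put $L=\log\kappa$.

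### 4.1. Doubling scheme

Let $c_\alpha(z)=(z-\alpha)/(z+\alpha)$. Then
$$1-c_\alpha(\lambda)c_\alpha(\mu)=\frac{2\alpha(\lambda+\mu)}{(\lambda+\alpha)(\mu+\alpha)}. \tag{4.2}$$
Fix $d\ge1$. Put $J=\lceil L/(2d)\rceil$, $\alpha_i=e^{(2i-1)d}$ and $\Pi_i=c_{\alpha_1}\cdots c_{\alpha_i}$, with $\Pi_0=1$. Define
$$d_0=d,\qquad d_{i+1}=\tfrac12\log\cosh d_i,\qquad \rho_i=\tanh(d_i/2),$$
$$\Phi_0=\Pi_J,\qquad \Phi_{i+1}=\frac{\Phi_i^2-\rho_{i+1}}{1-\rho_{i+1}\Phi_i^2},\qquad g_i=\frac{(1-\rho_{i+1}^2)^{1/2}}{1-\rho_{i+1}\Phi_i^2}.$$
This is the classical Landen recursion, written for the disc. Write $\zeta_i=\Phi_i(\lambda)\Phi_i(\mu)$ and $\gamma_i=g_i(\lambda)g_i(\mu)$.

**Lemma 4.1.** *For $\operatorname{Re}\lambda\ge0$ and $\mu\in[1,\kappa]$,*
$$1-\zeta_{i+1}=\gamma_i(1+\zeta_i)(1-\zeta_i),\qquad |\zeta_i|\le\rho_i,\qquad \prod_i(1+|\zeta_i|)\le e^d,$$
*and every initial product of the $\gamma_i$ has modulus at most $e^d$. If $\varepsilon\le1/16$ and*
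$$q=\lceil\log_2d\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil+1,$$
*then $\rho_q\le\varepsilon/16$.*

*Proof.* The identity follows by expanding. We have $|\Phi_0(\lambda)|\le1$. Some $\log\alpha_i$ is within $d$ of $\log\mu$, so $\Phi_0(\mu)\in[-\rho_0,\rho_0]$.

The definition of $d_{i+1}$ gives $\rho_i^2=2\rho_{i+1}/(1+\rho_{i+1}^2)$. Hence $t\mapsto(t-\rho_{i+1})/(1-\rho_{i+1}t)$ preserves the unit disc and maps $[0,\rho_i^2]$ onto $[-\rho_{i+1},\rho_{i+1}]$. By induction $|\Phi_i(\lambda)|\le1$ and $|\Phi_i(\mu)|\le\rho_i$.

Next, $|\gamma_i|\le(1+\rho_{i+1})/(1-\rho_{i+1})=e^{d_{i+1}}$ and $\rho_i\le d_i/2$. The remaining claims follow from $d_{i+1}\le\min(d_i/2,\,d_i^2/4)$. ∎

Expand the error as $\sum e_i\otimes\psi_i$, where the $\psi_i$ are orthonormal eigenvectors of $H$ with eigenvalues $\mu_i$. We write $\lambda$ for $D$ in rational expressions. A step with $X=x(D)$ is
$$e_i\leftarrow e_i-x(\lambda)\sum_jY_{ij}(\lambda+\mu_j)e_j .$$
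The step $(D+\mu_i)^{-1}\otimes\psi_i\psi_i^*$ is the orthogonal projection that removes mode $i$. Use at most three such steps to make the number of remaining modes divisible by four.

Let $t$ be a median of the remaining eigenvalues. Group the modes into quadruples, labelled so that $\mu_1,\mu_3\le t\le\mu_2,\mu_4$. All quadruples are treated simultaneously.

Put $\sigma_i=1-c_t(\lambda)c_t(\mu_i)$. Since $c_t(\mu_3)\le0\le c_t(\mu_4)$, there are numbers $p_3,p_4\ge0$ with
$$p_3+p_4=1,\qquad p_3\sigma_3+p_4\sigma_4=1\quad\text{for all }\lambda. \tag{4.3}$$
Our workspace is $a=p_3\sigma_3e_3+p_4\sigma_4e_4$. By (4.3), adding the same vector to $e_3$ and $e_4$ adds that vector to $a$.

Let $f=x(\lambda)y$, where $x$ is common to all quadruples and the scalar $y$ may depend on the quadruple. By (4.2), each of the following is one step.

- (S1) Add $fa$ to $e_3$ and $e_4$. This multiplies $a$ by $1+f$.
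- (S2) Add $f\cdot(\lambda+\mu_1)e_1$ to $e_3$ and $e_4$.
- (S3) Subtract $fa$ from $e_1$.

> **Algorithm 2.** Round for mode 1 with helpers 3 and 4. Here $\mu=\mu_1$.
> 1. Apply (S1) with $f=-1$.
> 2. For $i=1,\dots,J$, apply (S2) with $f=\dfrac{2\alpha_i\Pi_{i-1}(\lambda)\Pi_{i-1}(\mu)}{(\lambda+\alpha_i)(\mu+\alpha_i)}$.
> 3. For $i=0,\dots,q-1$, apply (S1) with $f=\zeta_i$.
> 4. Apply (S3) with $f=\gamma_0\cdots\gamma_{q-1}$.
> 5. Apply (S1) with $f=-1$.

The complete scheme has four rounds: modes 1 and 2 with helpers 3, 4, and then modes 3 and 4 with helpers 1, 2.

### 4.2. Convergence analysis and optimality

**Theorem 4.2.** *There is an absolute constant $G_0$ such that, for $\kappa\ge16$, $0<\varepsilon\le1/16$ and $G_0\le G\le\infty$,*
$$\operatorname{IT}(\kappa,\varepsilon,G)\asymp\frac{\log\kappa}{\log G}+\log\log\kappa+\log\log\frac1\varepsilon .$$
*The lower bound holds for arbitrary factors, already when $D$ is a backward Euler matrix, and also when $D=H$.*

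*Proof of the upper bound.* We use von Neumann's inequality in its matrix form [18]. If $D+D^*$ is positive semidefinite and $F$ is a rational matrix function bounded on the right half-plane, then $\|F(D)\|\le\sup_{\operatorname{Re}\lambda\ge0}\|F(\lambda)\|$. So it suffices to treat a scalar $\lambda$ and one quadruple.

Line 1 of Algorithm 2 sets $a=0$. Line 2 telescopes by (4.2) and gives $a=(1-\zeta_0)e_1$. By Lemma 4.1, lines 3 and 4 replace $e_1$ by $\zeta_qe_1$. Line 5 sets $a=0$ again.

Throughout the round, $e_3$ and $e_4$ receive equal increments. Their net change is therefore $(e_3,e_4)\mapsto(e_3-a,e_4-a)$, with the initial value of $a$. This map has norm at most 4, since $|\sigma_i|\le2$.

In the four rounds, each of the pairs $(e_1,e_2)$ and $(e_3,e_4)$ thus undergoes one diagonal map of norm at most $\rho_q$ and two maps of norm at most 4. The final error matrix has norm at most $16\rho_q\le\varepsilon$.

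Now consider consecutive steps within one line of Algorithm 2. In line 2 they add a multiple of $e_1$ with coefficient of modulus at most 2. In the other lines they add a multiple of $a$ with coefficient of modulus at most $1+e^d$. So their product has norm at most $Ce^d$.

Any run of consecutive steps splits into at most 20 such pieces and some orthogonal projections. Its norm is therefore at most $e^{C_1d}$, for an absolute constant $C_1$. Take $G_0=e^{C_1}$ and $d=\min(L,C_1^{-1}\log G)$. Then (4.1) holds, and the number of steps, at most $4(J+q+3)+3$, has the claimed order.

*Proof of the lower bound.* Let $p$ be the largest integer with $2\varepsilon\le(4p)^{-p^2}$. Then $p\ge c(\log(1/\varepsilon))^{1/3}$. Let $H$ be diagonal, with eigenvalues $e^a$ for integers $0\le a\le L$, and $1+i/p$ for $1\le i\le p$. Denote its unit eigenvectors by $\psi_\mu$.

Let $D=\kappa(I-Z)$, where $Z$ is the lower shift of order $m$. For $\lambda\in[1,\kappa]$, let $\phi_\lambda$ be the unit vector proportional to $((1-\lambda/\kappa)^{m-i})_{i=1}^m$. Then
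$$\|(D-\lambda)\phi_\lambda\|\le\kappa(1-1/\kappa)^m\le\varepsilon$$
for large $m$. If instead $D=H$, take $\phi_\lambda=\psi_\lambda$. In both cases $\|Q^{-1}\|\le1$, so the vectors
$$z_{\lambda\mu}=(\lambda+\mu)Q^{-1}(\phi_\lambda\otimes\psi_\mu)$$
are within $\varepsilon$ of $\phi_\lambda\otimes\psi_\mu$.

Assume (4.1). Let $\lambda,\mu$ range over the spectrum of $H$, and put $r_{\lambda\mu}=\langle R_k(\phi_\lambda\otimes\psi_\mu),\phi_\lambda\otimes\psi_\mu\rangle$. Applying $I-R_kQ$ to $z_{\lambda\mu}$ gives
$$|1-(\lambda+\mu)r_{\lambda\mu}|\le3\varepsilon .$$
By Lemma 2.2 and (2.2), the matrix $[r_{\lambda\mu}]$ has rank at most $3^k$.

(i) Restrict to the eigenvalues $e^{6i}$. The matrix $[\sqrt{\lambda\mu}\,r_{\lambda\mu}]$ has diagonal entries of modulus at least $13/32$. Its other entries have modulus at most $\frac{19}{16}e^{-3|i-j|}$. It is strictly diagonally dominant, so $3^k\ge L/6$.

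(ii) Restrict to the eigenvalues $1+i/p$. The Cauchy matrix $[1/(\lambda+\mu)]$ has determinant at least $p^{-p(p-1)}4^{-p^2}$ and norm at most $p$. Its smallest singular value is thus at least $p(4p)^{-p^2}\ge2p\varepsilon$. It differs from $[r_{\lambda\mu}]$ by at most $3p\varepsilon/2$ in norm. Hence $3^k\ge p$.

(iii) Let $G<\infty$. For $\lambda=e^a$ and $\mu=e^b$, put
$$m^j_{ab}=\|(I-T_j)z_{\lambda\mu}\|=(e^a+e^b)\,\|X_j\phi_\lambda\|\,\|Y_j\psi_\mu\|\le4G .$$
The product form gives
$$m^j_{aa}m^j_{bb}\le4e^{-|a-b|}m^j_{ab}m^j_{ba}\le64G^2e^{-|a-b|}.$$
If $a_j$ maximizes $m^j_{aa}$, then $m^j_{aa}\le8Ge^{-|a-a_j|/2}$. Therefore $\sum_a\min(1,Gm^j_{aa})\le C\log G$ for every $j$.

On the other hand,
$$I-T_k\cdots T_1=\sum_jT_k\cdots T_{j+1}(I-T_j).$$
Applied to $z_{\lambda\lambda}$, this gives $\sum_j\min(1,Gm^j_{aa})\ge1/2$ for every $a$. Summing over $a$ yields $L/2\le Ck\log G$.

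Together with $k\ge1$, the three estimates prove the lower bound. ∎

**Remark 4.3.** Without a growth constraint, the scheme uses at most
$$4\lceil\log_2\log\kappa\rceil+4\lceil\log_2\log_2(1/\varepsilon)\rceil+23$$
steps. Each $X_j$ is a rational function of $D$, so it is lower triangular whenever $D$ is. Each $Y_j$ is block diagonal with blocks of order four in an eigenbasis of $H$. A step costs $O(mn(m+n))$ operations with dense factors, but forming the $Y_j$ requires that eigenbasis.

## 5. Factors that are functions of the coefficient matrices

Now let $D$ and $H$ be Hermitian with spectra in $[1,\kappa]$. We require $X_j=x_j(D)$ and $Y_j=y_j(H)$. Any rule for choosing factors that is equivariant under unitary changes of basis has this form, because $X_j$ must commute with every unitary that commutes with $D$, and likewise for $Y_j$.

A *symbol* is a function
$$s(\lambda,\mu)=(\lambda+\mu)x(\lambda)y(\mu),$$
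where $x,y$ are complex Borel functions. The worst-case error of $k$ such steps is
$$\mathcal E(s_1,\dots,s_k)=\sup_{[1,\kappa]^2}\prod_{j=1}^k|1-s_j| .$$
Put $\ell=\log\log\kappa$ and $\varrho=\ell^{-1/2}\log\ell$.

**Theorem 5.1.** *There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.*

*(a) For every $k\ge C\ell^3$ there are real symbols with $\mathcal E\le e^{-ck\varrho}$.*

*(b) Any $k$ symbols satisfy $\mathcal E\ge e^{-Ck\varrho}$.*

*(c) If $|1-s_j|\le G$ on $[1,\kappa]^2$ for all $j$, where $G\ge\kappa_0$, then $\mathcal E\ge\exp(-Ck\log G/\log\kappa)$.*

For comparison, Zolotarev's shifts give $|1-s_j|\le1$ and $\mathcal E\le4\exp(-\pi^2k/\log4\kappa)$ [1].

In the proofs $\kappa$ is large. We write $\lambda=e^u$, $\mu=e^v$, $w=u-v$ and $\Lambda(t)=\max(0,1-|t|)$.

### 5.1. A scheme faster than ADI

*Proof of Theorem 5.1(a).* Define a random set $S(r,p)\subset\mathbb R$ as follows. Cut the line into intervals of length $r$ with a uniformly random offset, and keep each interval independently with probability $p$. Then
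$$\mathbb P(u,v\in S)=p^2+p(1-p)\Lambda(w/r).$$

A *comparison step* at scale $r$ draws $S=S(r,1/2)$. With equal probability it uses one of the symbols
$$1_S(u-r)1_S(v)(1+\mu/\lambda),\qquad 1_S(u)1_S(v-r)(1+\lambda/\mu).$$
Where the indicators equal one, $\log|1-s|$ is $-w$ for the first symbol and $w$ for the second. Hence
$$\mathbb E\log|1-s|=-\tfrac18|w|\,\Lambda(|w|/r-1).$$
This is never positive, and it is at most $-|w|/16$ when $|w|\le r\le2|w|$.

A *diagonal step* draws $S=S(1,p)$ with $p=1/(8\sqrt\ell)$. It uses the symbol
$$1_S(u)1_S(v)\frac{\lambda+\mu}{2\sqrt{\lambda\mu}}=1_S(u)1_S(v)\cosh(w/2).$$

Our random step is one of the following three, with equal probability:

- (I) a diagonal step;
- (II) a comparison step, with $r$ uniform among the powers of two in $[\ell^{-1/4},2\ell]$;
- (III) a comparison step, with $r$ uniform among the powers of two in $[1,2L]$.

Divide $[0,L]^2$ into at most $4L^4$ squares of side at most $1/L$. Fix one square, and evaluate $w$ and the indicators at its centre. Let $\mathbf 1$ be the product of the two indicators.

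If both indicators are constant on the square, then throughout the square
$$\log|1-s|\le Z:=\mathbf 1\cdot h(w)+1/L .$$
Here $h(w)=\mp w$ for the two comparison symbols. For the diagonal step, $h(w)$ is $-\frac12\log\ell$ if $|w|\le\ell^{-1/4}$, is $0$ if $\ell^{-1/4}<|w|\le1$, and is $|w|$ otherwise.

The indicators fail to be constant with probability at most $2\ell^{1/4}/L$. In that case we use the valid bound $Z=1+|w|$. In all cases $|Z|\le\log\ell+|w|$.

Up to an error $C\ell^{1/4}(\log\ell+|w|)/L$, the conditional means of $Z$ are at most
$$\text{(I)}\quad-\frac p4\log\ell\cdot1_{|w|\le\ell^{-1/4}}+\frac{|w|}{64\ell}1_{|w|\ge1},$$
$$\text{(II)}\quad-\frac{c|w|}{\log\ell}1_{\ell^{-1/4}\le|w|\le\ell},\qquad\qquad \text{(III)}\quad-\frac{|w|}{32\ell}1_{|w|\ge1}.$$
Adding these in the ranges $|w|\le\ell^{-1/4}$, $\ell^{-1/4}<|w|\le\ell$ and $|w|>\ell$ gives
$$\mathbb EZ\le-c(\varrho+|w|/\ell).$$
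In particular, $|Z|\le C\ell\,|\mathbb EZ|$.

Draw $k$ independent steps. By Hoeffding's inequality, $\sum_jZ_j\le\frac k2\mathbb EZ$ except with probability $e^{-ck/\ell^2}$. For $k\ge C\ell^3$, a union bound shows that some choice works for all squares. ∎

### 5.2. The matching lower bound

We construct a measure on which no single step gains more than $C\varrho$ on average. The idea is that gains near the diagonal $u=v$ force losses far from it.

Let $N=\lceil L\ell\rceil$ and $\delta=L/N$, so that $1/(2\ell)\le\delta\le1/\ell$. For $1\le a,b\le N$, put
$$I_a=[(a-1)\delta,a\delta],\qquad w_{ab}=\delta|a-b| .$$
Call $(a,b)$ *far* if $|a-b|\ge N_0:=\lceil\sqrt N\rceil$. Far pairs have $w_{ab}\ge L^{1/3}$, which exceeds any fixed power of $\ell$.

Given points $u_a,v_a\in I_a$, write $s_{ab}=s(e^{u_a},e^{v_b})$. Every symbol satisfies
$$s(\lambda,\mu)s(\lambda',\mu')=\frac{(\lambda+\mu)(\lambda'+\mu')}{(\lambda+\mu')(\lambda'+\mu)}\,s(\lambda,\mu')s(\lambda',\mu). \tag{5.1}$$

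**Lemma 5.2.** *Let the points be independent and uniform in their intervals. Put*
$$V_{ab}=\big(\log(\delta^2e^{-w_{ab}})-\log|1-s_{ab}|\big)_+ .$$
*Then $\mathbb P(V_{ab}\ge t)\le Ce^{-t/8}$ for all $t>0$.*

*Proof.* Let $E\subset I_a\times I_b$ be the set where $|1-s|\le\delta^2e^{-w_{ab}-t}$. Draw $u,u'\in I_a$ and $v,v'\in I_b$ independently. By the Cauchy–Schwarz inequality, applied twice, all four corners lie in $E$ with probability at least $\mathbb P(E)^4$.

On that event, the fraction in (5.1) is within $C\delta^2e^{-w_{ab}-t}$ of 1. Its distance from 1 is
$$\frac{|\lambda-\lambda'||\mu-\mu'|}{(\lambda+\mu')(\lambda'+\mu)}\ge c\,|u-u'||v-v'|\,e^{-w_{ab}} .$$
So $|u-u'|$ or $|v-v'|$ is at most $C\delta e^{-t/2}$. This has probability at most $Ce^{-t/2}$. ∎

**Lemma 5.3.** *Fix any points $u_a,v_a\in I_a$. For far pairs, let $F_{ab}$ be $w_{ab}^{-1}\log|1-s_{ab}|$ truncated to $[-1,1]$. Let $\mathcal J=\{a:|1-s_{aa}|\le1-4\delta\}$. Then*
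$$\sum_{(a,b)\ \mathrm{far}}\frac{F_{ab}}{|a-b|}\ge\frac{\ell\,|\mathcal J|^2}{16N}-CN .$$

*Proof.* Put $x_a=x(e^{u_a})$ and $y_b=y(e^{v_b})$. Define
$$\varphi_{ab}=\log|e^{u_a}x_ay_b|,\qquad \varphi^*_{ab}=\log|e^{v_b}x_ay_b|,$$
$$\pi_{ab}=\Lambda(\varphi_{ab}/\delta),\qquad \pi^*_{ab}=\Lambda(\varphi^*_{ab}/\delta),$$
with $\log0=-\infty$. Write $[t]$ for $t$ truncated to $[0,1]$. Below, $\sum'$ runs over far pairs with $a>b$, and $w=w_{ab}$. Since $\sum'1/(a-b)\le3N\ell$, errors of size $O(\delta)$ in the numerators contribute $O(N)$.

*Step 1: cancellation.* The number $\Lambda((\alpha-\beta)/\delta)$ is the inner product of the normalized indicators of $[\alpha,\alpha+\delta]$ and $[\beta,\beta+\delta]$. Hence $\pi_{ab}=\langle f_a,g_b\rangle$ for vectors of norm at most one.

The Toeplitz matrix with entries $1_{|a-b|\ge N_0}/(a-b)$ has norm at most $C$, because the partial sums of $\sum_l\sin(l\theta)/l$ are uniformly bounded. Applying this to the vector-valued sequences gives
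$$\Big|{\sum}'\frac{\pi_{ab}-\pi_{ba}}{a-b}\Big|\le CN. \tag{5.2}$$
The same bound holds for $\pi^*$, and also when both indices are restricted to $\mathcal J$.

*Step 2: all far pairs.* Let $a>b$ be far. Then $0\le\log|s_{ab}|-\varphi_{ab}\le\delta^2$, unless $s_{ab}=0$.

If $|1-s_{ab}|\le\delta^2$, then $|\varphi_{ab}|\le3\delta^2$ and $\pi_{ab}\ge1-3\delta$. Otherwise $|1-s_{ab}|\ge\frac12\delta^2\max(1,|s_{ab}|)$, so $F_{ab}\ge[\varphi_{ab}/w]-\delta$. In both cases, and by symmetry for $(b,a)$,
$$F_{ab}\ge[\varphi_{ab}/w]-\pi_{ab}-4\delta,\qquad F_{ba}\ge[\varphi^*_{ba}/w]-\pi^*_{ba}-4\delta .$$
Define
$$\Delta_{ab}=[\varphi_{ab}/w]+[\varphi^*_{ba}/w]-\pi^*_{ab}-\pi_{ba}.$$
By (5.2), the sum in the lemma is at least $\sum'\Delta_{ab}/(a-b)-CN$.

If $\pi^*_{ab}\ne0$, then $\varphi_{ab}\ge w-2\delta$. If $\pi_{ba}\ne0$, then $\varphi^*_{ba}\ge w-2\delta$. Hence $\Delta_{ab}\ge-2\delta$ always.

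*Step 3: far pairs in $\mathcal J$.* For $a\in\mathcal J$ we have $4\delta\le|s_{aa}|\le2-4\delta$. Since $|u_a-v_a|\le\delta$, both $\varphi_{aa}$ and $\varphi^*_{aa}$ lie in $[\log\delta,-\delta]$. For $a,b\in\mathcal J$ it follows that
$$\varphi_{ab}+\varphi_{ba}=\varphi_{aa}+\varphi_{bb}\in[2\log\delta,-2\delta], \tag{5.3}$$
and likewise for $\varphi^*$.

By (5.3), at most one of $\pi_{ab},\pi_{ba}$ is nonzero, and if one is, then $|\varphi_{ab}|\le3\log(1/\delta)$. The same holds for the starred quantities. Since $\varphi_{ab}-\varphi^*_{ab}\ge w-\delta$, at most one of all four numbers is nonzero.

Also (5.3) gives $\varphi_{ab}+\varphi^*_{ba}\ge(1-\delta)w$. So the two truncated terms in $\Delta_{ab}$ sum to at least $1-\delta$. Therefore
$$\Delta_{ab}\ge\tfrac12-\delta+\tfrac12(\pi_{ab}-\pi_{ba})-\tfrac12(\pi^*_{ab}-\pi^*_{ba}).$$
By (5.2) on $\mathcal J$ and Step 2, the sum in the lemma is at least $\frac12\Sigma-CN$, where
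$$\Sigma={\sum_{a,b\in\mathcal J}}'\frac1{a-b}.$$

*Step 4: counting.* Let $n(t)$ count the pairs in $\mathcal J$ with $N_0\le a-b\le t$. For $N_0\le t\le N$, cover $\{1,\dots,N\}$ by at most $2N/t$ disjoint intervals of length $t$. The Cauchy–Schwarz inequality gives $n(t)\ge|\mathcal J|^2t/(4N)-N_0N$. Since $\log(N/N_0)\ge\ell/2$,
$$\Sigma\ge\int_{N_0}^N\frac{n(t)}{t^2}\,dt\ge\frac{\ell\,|\mathcal J|^2}{8N}-N .$$
This proves the lemma. ∎

**Proposition 5.4.** *There is a probability measure $\nu$ on $[1,\kappa]^2$ such that every symbol satisfies*
$$\int\min(\log|1-s|,L)\,d\nu\ge-C\varrho,\qquad \nu\{|1-s|\le\gamma\}\le C(\gamma\kappa^2)^{1/8}\quad(\gamma>0).$$

*Proof.* Let $\nu_{ab}$ be the uniform probability measure on $I_a\times I_b$ in the variables $(u,v)$. Put
$$\nu_0=\frac1N\sum_a\nu_{aa}+\frac\varrho N\sum_{(a,b)\ \mathrm{far}}\frac{\nu_{ab}}{w_{ab}|a-b|}.$$
Its mass lies in $[1,2]$. Let $\nu$ be its normalization. The second assertion follows from Lemma 5.2.

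Take random points as in Lemma 5.2. Put $Z_{ab}=\min(\log|1-s_{ab}|,L)$ and $p=\mathbb E|\mathcal J|/N$.

For a far pair, $Z_{ab}\ge w_{ab}F_{ab}-2\log(1/\delta)-V_{ab}$. Hence $\mathbb EZ_{ab}\ge w_{ab}(\mathbb EF_{ab}-\delta)$. By Lemma 5.3 and Jensen's inequality, the far part of $\nu_0$ contributes at least $\varrho(\ell p^2/16-C)$.

For $a\notin\mathcal J$ we have $Z_{aa}\ge-8\delta$. For $a\in\mathcal J$,
$$Z_{aa}\ge-10\log(1/\delta)-\big(V_{aa}-8\log(1/\delta)\big)_+ ,$$
and the last term has mean at most $C\delta$. So the diagonal part contributes at least $-Cp\log\ell-C\delta$.

The total is at least
$$\frac{\varrho\ell p^2}{16}-Cp\log\ell-C\varrho\ \ge\ -C\frac{\log^2\ell}{\varrho\ell}-C\varrho\ \ge\ -C\varrho .$$
This proves the first assertion. ∎

*Proof of Theorem 5.1(b) and (c).* For (b), integrate $\sum_j\log|1-s_j|$ against $\nu$.

For (c), we may assume $G\le\kappa$ by (b). Put $g=\log G$. Consider the $\lfloor L/g\rfloor$ windows $W_i=[(i-1)g,ig]$ in the logarithmic variable. For one step, let $m_i$ be the supremum of $|s|$ on $W_i^2$.

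By (5.1) and $|s|\le2G$, we have $m_im_j\le16G^{4-|i-j|}$. If $i_0$ maximizes $m_i$, then $m_i\le4G^{2-|i-i_0|/2}$. So outside at most eleven windows, each $m_i$ is at most $1/2$ and their sum is at most $C$. On those other windows, $\log|1-s|\ge-2m_i$.

Place on each $W_i^2$ the measure of Proposition 5.4 for the ratio $G$, suitably rescaled. Each exceptional window contributes at least $-C$. For the average of these measures, every step therefore has mean $\log|1-s|$ at least $-Cg/L$. Sum over the steps. ∎

## 6. Model problems

### 6.1. Diffusion and convection-diffusion equations

Discretize the 2D diffusion equation by centred differences and backward Euler. The system is parabolic, with $\kappa\asymp h^{-2}$. By Theorem 4.2, reducing the error by a factor $h^2$ takes $O(\log(1/h))$ steps with bounded growth. It takes $O(\log\log(1/h))$ steps with unrestricted growth. Both bounds are uniform in $\tau$ and $m$. The classical ADI bound is $O(\log^2(1/h))$.

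The examples in [9] use a boundary value method with singular $B$, and two of them have nonsymmetric $K$. Theorem 3.2 covers all of them whenever $Q$ is nonsingular. It gives $O(\log m)$ steps, independently of the spatial mesh.

### 6.2. Poisson equation in Lyapunov form

The lower bound of Section 5 persists when the functions are trained on the actual matrices.

**Corollary 6.1.** *Let $D=H=\operatorname{tridiag}(-1,2,-1)$ have large order $m$, and let $k\le m^{1/50}$. For any functions $x_j,y_j$ on the spectrum, the steps $x_j(D)\otimes y_j(H)$ satisfy*
$$\|T_k\cdots T_1\|\ge\exp\Big(-Ck\,\frac{\log\log\log m}{\sqrt{\log\log m}}\Big).$$

*Proof.* Put $\kappa=m^{1/50}$, and rescale the measure $\nu$ to $[1/\kappa,1]^2$. Each $\lambda\in[1/\kappa,1]$ has a nearest eigenvalue $\lambda_*$, with $|\lambda_*-\lambda|\le\eta\lambda$ for $\eta=2\pi m^{-49/50}$. Consider the symbols
$$\tilde s_j=(\lambda+\mu)x_j(\lambda_*)y_j(\mu_*).$$

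By Proposition 5.4, the set where some $|1-\tilde s_j|\le\sqrt\eta$ has measure at most $Ck(\sqrt\eta\,\kappa^2)^{1/8}\le C/\kappa$. This set contributes at most $CkL/\kappa$ to the integral of $\sum_j\min(\log|1-\tilde s_j|,L)$. Hence some point outside it has $\prod_j|1-\tilde s_j|\ge e^{-Ck\varrho}$.

At that point, $|1-s_j(\lambda_*,\mu_*)|\ge(1-2\sqrt\eta)|1-\tilde s_j|$ for every $j$. So $T_k\cdots T_1$ has an eigenvalue of modulus at least $e^{-Ck\varrho}$. ∎

For the tolerance $m^{-2}$, functions of the matrices therefore need more than $\log m$ steps when $m$ is large. Free factors need only $O(\log\log m)$ steps, by Theorem 4.2.

## 7. Conclusion and future work

With free factors, Kronecker product splitting terminates in logarithmically many steps on every nonsingular system (1.1). On parabolic systems it needs only order $\log\kappa+\log\log(1/\varepsilon)$ steps with bounded growth, and this is optimal. The Hermitian results of Section 5 show what such a gain requires. A trained scheme can improve on the worst-case ADI rate by more than a constant factor only if it couples eigenvectors or uses steps of unbounded norm.

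Three questions remain. First, our factors use a canonical form or an eigenbasis, and we do not know how much of the gain survives for sparse or otherwise cheap factors. Second, Theorem 4.2 requires $G\ge G_0$, which leaves the nonexpansive case $G=1$ open. Third, Theorem 5.1(a) uses discontinuous functions, and we have not proved an analogue for nonnormal time matrices.
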